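# An Almost-Linear-Time Test for Unbounded Online Shortest Path Instances, up to a Perturbation of the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyles and Rambha showed that an online shortest path instance is unbounded exactly when some policy has a recurrent class of negative average cost, and that policy iteration finds such a class in finite time. This note carries out the test in almost-linear time, up to a prescribed perturbation of the data. Suppose that there are $m$ state–action pairs, that costs lie in $[-1,1]$, and that the probabilities and two tolerances $\delta,\varepsilon$ are at least inverse polynomial in $m$. In $m^{1+o(1)}\delta^{-2}$ operations, a deterministic algorithm either proves that no recurrent class has average cost below $-\varepsilon$, or exhibits a negative recurrent class after changing each probability by a relative amount of at most $\delta$. The bound involves no mixing time, horizon or diameter. We derive versions that perturb only the costs and return policies for the given instance. For independent arcs described by $r$ cost values, where $m$ can be exponential in $r$, a similar test takes $r^{1+o(1)}\delta^{-5/2}$ operations.

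**Keywords:** online routing; recourse; negative arc costs; Markov decision processes; minimum-ratio cycles; backward error

## 1 Introduction

In the online shortest path (OSP) problem, a traveler learns the costs of the arcs leaving a node on reaching it, and these costs are drawn afresh at every visit. When costs can be negative, the traveler may profit from cycling forever. Provan [16] observed that this is not decided by looking for negative cycles under either the smallest or the expected arc costs. Boyles and Rambha [4] found the correct criterion and a finite procedure for checking it. In a deterministic network with polynomially bounded integer costs, negative cycles can be detected in almost-linear time [1, 8]. In this note, we show that the same is true of the OSP problem if a small relative error in the probabilities is allowed.

We use the notation of [4]. Let $G=(N,A)$ be a directed graph with $n$ nodes, and let $FS(i)$ be the set of arcs leaving $i$. Trips end at an absorbing node $t$, which can be reached from every node. On each arrival at $i$, a *node-state* $\theta\in\Theta_i$ is drawn with probability $p^\theta>0$, and arc $(i,j)$ then costs $c^\theta_{ij}$. Arcs leaving the same node may be correlated. Costs are scaled to lie in $[-1,1]$. The number of state–action pairs is
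$$m=\sum_{i\in N}|\Theta_i|\,|FS(i)|,$$
which is also the work in one sweep of value iteration.

A policy chooses an arc at each state $(i,\theta)$, and a randomized policy chooses a distribution over arcs. Let $\alpha$ be the least average cost per stage of a recurrent class other than $\{t\}$, taken over all policies, with $\alpha=\infty$ if there is no such class. The main result of [4] is that the instance is unbounded if and only if $\alpha<0$, and that suitably initialized policy iteration detects this.

No polynomial bound is given in [4], but one follows from linear programming; see Guillot and Stauffer [12]. The ellipsoid method also handles implicitly described actions [3, 10], and strongly polynomial algorithms for linear programming have recently been announced (see [14]). On sparse networks, however, the published bounds for these methods are at least quadratic in $n$; see [5, 9] and the account in [11]. Iterative methods for average-cost problems have cheap iterations, but their bounds carry a factor such as a mixing time or the span of the labels [19, 21]. That span can be of order $n$ even on a deterministic cycle. We know of no earlier almost-linear bound, even for distinguishing $\alpha\le-0.01$ from $\alpha\ge0.01$.

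Our main result, Theorem 1, takes tolerances $\delta,\varepsilon\in(0,1)$ and gives one of two answers in $m^{1+o(1)}\delta^{-2}$ operations:

- the instance is bounded once every cost is raised by $\varepsilon$; or
- the instance is unbounded once each probability is changed by a suitable relative amount of at most $\delta$.

The answer is thus exactly right for a nearby instance, in the sense of componentwise backward error [15]. Only $\delta$ enters the running time polynomially, and it need not shrink as the network grows. In particular, the two cases above can be distinguished in $m^{1+o(1)}$ operations (Corollary 1). Theorem 2 treats independent arcs without listing their joint realizations.

Throughout, we assume that $\delta$, $\varepsilon$ and all input probabilities are at least $m^{-a}$ for a fixed constant $a$. In Section 3.3 the size $r$ of the compact input replaces $m$. Arithmetic operations, comparisons, exponentials and logarithms have unit cost.

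The algorithm treats a recurrent class as a circulation in which certain pairs of edges carry proportional flows. With exact proportions, flow problems of this kind are as hard as linear programming [13]. We keep flow conservation exact and enforce the proportions through a penalty, which we minimize by the minimum-ratio cycle method of Chen et al. [8] using the data structure of [7]. Exponential penalties are standard in packing and covering [20], and approximate joint capacity constraints on flows were handled in almost-linear time in [6]. The new step is to penalize the logarithm of a ratio of two flows. This penalty is not convex in the flows, but we show that wherever the descent stops, it yields Lagrange multipliers for the exact problem.

## 2 Characterizing recurrent classes by circulations

A recurrent class uses only arcs that lie on cycles. When searching for one, we therefore delete the loop at $t$, all arcs joining different strong components, and all nodes left without arcs. If nothing remains, then $\alpha=\infty$.

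The remaining graph has a circulation $f^0$ with
$$1\le f^0_{ij}\le 2|A|+1\qquad\text{on every arc}. \tag{1}$$
To construct it, fix a root, an in-tree and an out-tree in each strong component. For each arc $(i,j)$, send one unit from the root to $i$, across the arc, and back to the root. Subtree sums give the total in linear time.

Let $x^\theta_{ij}\ge0$ be the frequency with which arc $(i,j)$ is taken in node-state $\theta$, and put $u_i=\sum_{\theta,j}x^\theta_{ij}$. Stationary frequencies satisfy
$$\sum_{h:(h,i)\in A}\ \sum_{\theta\in\Theta_h}x^\theta_{hi}=u_i\qquad\forall\, i, \tag{2}$$
$$\sum_{j}x^\theta_{ij}=p^\theta u_i\qquad\forall\, i,\ \theta\in\Theta_i. \tag{3}$$
Write $c(x)=\sum c^\theta_{ij}x^\theta_{ij}$. For a vector of labels $L$, let
$$F_i(L)=\sum_{\theta\in\Theta_i}p^\theta\min_j\{c^\theta_{ij}+L_j\}.$$
The following is the standard linear program for average costs, together with its dual; see Puterman [17, Chapters 8 and 9].

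**Proposition 1.** *The number $\alpha$ is the minimum of $c(x)$ over all $x\ge0$ satisfying (2), (3) and $\sum_i u_i=1$. Moreover, $\alpha\ge0$ if and only if there are labels with $L_i\le F_i(L)$ for all $i$.*

A strictly positive solution of (2) and (3) defines a randomized policy, which takes $(i,j)$ in node-state $\theta$ with probability $x^\theta_{ij}/(p^\theta u_i)$. Each strong component is a recurrent class of this policy, with occupancy distribution proportional to $u$. Hence, if $c(x)<0$, a class of negative average cost can be read off in $O(m)$ operations.

Our algorithm satisfies (3) only for perturbed probabilities. Since the traveler may take any arc in any node-state, this can be repaired locally. Let $\bar c_{ij}$ be the expected cost of $(i,j)$, and measure the uncertainty at node $i$ by
$$s_i=\sum_{\theta\in\Theta_i}p^\theta\max_j|c^\theta_{ij}-\bar c_{ij}|.$$
Notice that $s_i\le2$, and that $s_i=0$ when the arcs leaving $i$ are deterministic.

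**Proposition 2.** *Let $x>0$ satisfy (2), and (3) with probabilities $\hat p$ in place of $p$, where $|\hat p^\theta-p^\theta|\le\delta p^\theta$. In $O(m)$ operations one can find $y>0$ satisfying (2) and (3) with*
$$c(y)\le c(x)+3\delta\sum_i s_iu_i.$$

*Proof.* Let $f_{ij}=\sum_\theta x^\theta_{ij}$, and set
$$y^\theta_{ij}=\frac{x^\theta_{ij}}{1+\delta}+\Big(p^\theta-\frac{\hat p^\theta}{1+\delta}\Big)f_{ij}.$$
The coefficient of $f_{ij}$ lies in $[0,2\delta p^\theta]$. Summing over $\theta$ gives $f_{ij}$ and summing over $j$ gives $p^\theta u_i$, so (2) and (3) hold. Also, $\sum_j|y^\theta_{ij}-x^\theta_{ij}|\le3\delta p^\theta u_i$. Since the arc totals are unchanged,
$$c(y)-c(x)=\sum_{i,\theta,j}(y^\theta_{ij}-x^\theta_{ij})(c^\theta_{ij}-\bar c_{ij})\le3\delta\sum_i s_iu_i. \qquad ■$$

We will also need a lower bound on the optimal labels of the full network. Such a bound is asked for in [4, Section 3.2].

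**Proposition 3.** *If $\alpha\ge0$, every randomized policy that reaches $t$ from a node $o$ with probability one has expected cost at least $-3n$ from $o$.*

*Proof.* Start policy iteration from a policy that reaches $t$ from every node. By [4, Proposition 3], it ends with a policy $\pi$ of the same kind, whose labels satisfy $L_t=0$ and $L_i=F_i(L)$. Summing these equations in expectation along a trip shows that any policy as in the statement costs at least $L_o$.

Suppose that $\pi(i,\theta)=j$. The minimum in $F_i(L)$ for node-state $\theta$ is $c^\theta_{ij}+L_j\ge L_j-1$, and the minimum for any other node-state is smaller by at most $2$. Thus $L_i\ge L_j-3$. Some simple path from $o$ to $t$ consists of arcs used by $\pi$, so $L_o\ge-3n$. ■

## 3 Detecting negative recurrent classes

We first solve a general problem about circulations and then apply it to two descriptions of an OSP instance.

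### 3.1 Circulations with ratio constraints

A *signed circulation* is an edge vector of arbitrary sign that satisfies flow conservation. A *circulation* is a nonnegative one. For lengths $\ell>0$, write $\|\Delta\|_\ell=\sum_e\ell_e|\Delta_e|$.

We use the fully dynamic minimum-ratio cycle data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [7, Section 3]. The flow is kept implicitly in dynamic trees, as in [7, 8].

**Proposition 4** ([7]). *For graphs with at most $M$ edges, there are a number $\kappa=M^{-o(1)}\le1$ and a deterministic data structure with the following properties. It has a parameter $\eta>0$, and stores on each edge a cost $c_e$, a flow $f_e$, a gradient $\bar g_e$ and a length $\bar\ell_e>0$. It supports three operations.*

- *Query: return a value $f_e$, or the total cost $c^Tf$.*
- *Update: replace $\bar g_e$ and $\bar\ell_e$ for one edge.*
- *Step: either declare correctly that $\bar g^T\Delta\ge-\frac14\|\Delta\|_{\bar\ell}$ for all signed circulations $\Delta$, or add to $f$ a signed circulation $\Delta$ with $\|\Delta\|_{\bar\ell}\le\eta$ and $\bar g^T\Delta\le-\kappa\eta$. In the latter case, return a list containing every edge whose flow has moved by more than $\eta/\bar\ell_e$ since its last update.*

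*Suppose that listed edges are updated before the next step, and that the stored numbers, the reciprocal lengths and $1/\eta$ are polynomially bounded in $M$. Then initialization takes $M^{1+o(1)}$ time, each operation takes amortized $M^{o(1)}$ time, and the lists have amortized length $M^{o(1)}$ per step.*

A *ratio constraint* is an inequality $f_e\le\rho f_{e'}$, where $e\ne e'$ are edges and $\rho>0$. A circulation is *feasible* if it satisfies all the given ratio constraints. It is *$\delta$-feasible* if it satisfies them with each $\rho$ replaced by $\exp(\delta)\rho$.

**Proposition 5.** *Consider a directed graph with costs in $[-1,1]$ and with $O(M)$ edges and ratio constraints. Let $\delta\in(0,1)$ and $U\ge2$, where $U$ and $1/\delta$ are polynomially bounded in $M$. Suppose that a feasible circulation with entries in $[1/U,1]$ is given. In $M^{1+o(1)}\delta^{-2}$ operations, a deterministic algorithm either*

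*(i) proves that $c^Tf^*\ge-\|f^*\|_1/U$ for every feasible circulation $f^*$, or*

*(ii) finds a strictly positive $\delta$-feasible circulation of negative cost.*

*Proof.* Replace an edge that occurs in several constraints by a path with one edge for each occurrence, and put its cost on the first of these. The constraints now involve disjoint pairs of edges. After enlarging $M$ by a constant factor, there are at most $M$ edges. Set
$$\Phi_0=M(3+2\ln U),\qquad \tau=\frac{\delta}{2\ln(2\Phi_0+2)},\qquad \eta=\frac{\kappa\tau^2}{1000}.$$

*The potential.* For $f>0$ and a constraint $k=(e,e',\rho)$, define
$$r_k=\ln\frac{f_e}{\rho f_{e'}},\qquad \omega_k=\max\{1,\exp(r_k/\tau)\}.$$
Let
$$\Phi(f)=c^Tf+\sum_e B(f_e)+\sum_k(\omega_k-\ln\omega_k-1),\qquad B(z)=\frac zU-\ln\frac zU+\frac1{Uz}.$$
This function is continuously differentiable. Put $\omega_e=\omega_k$ for both edges of constraint $k$, and $\omega_e=1$ for an unconstrained edge. The gradient of $\Phi$ and the lengths we use are
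$$g_e=c_e+\frac1U-\frac1{f_e}-\frac1{Uf_e^2}\pm\frac{\omega_e-1}{\tau f_e},\qquad \ell_e=\frac{\omega_e}{f_e}+\frac1{Uf_e^2}. \tag{4}$$
The sign is positive for the first edge of a constraint and negative for the second.

The given circulation has all $\omega_k=1$, and so has $\Phi\le\Phi_0$. Since $z-\ln z\ge z/2$ for $z>0$, we have $B(z)\ge z/(2U)+1/(Uz)$. Likewise, the term for constraint $k$ is at least $\max\{0,\omega_k/2-1\}$. Therefore, whenever $c^Tf\ge0$ and $\Phi(f)\le\Phi_0$,
$$\Phi(f)\ge0,\qquad \frac1{U\Phi_0}\le f_e\le2U\Phi_0,\qquad \omega_k\le2\Phi_0+2,\qquad r_k\le\frac\delta2. \tag{5}$$

*The algorithm.* Initialize the data structure with the given circulation and the values (4). Perform steps until $c^Tf<0$ or a step makes its declaration. After each step that leaves $c^Tf\ge0$, recompute (4) for every listed edge and for its partner, if it has one.

Let $\bar f_e$ be the flow on $e$ at its last update. Partners are updated together, so the stored values $\bar g$ and $\bar\ell$ are exactly (4) evaluated at $\bar f$. The vector $\bar f$ need not be a circulation. Bars will also denote other quantities evaluated at $\bar f$.

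*Progress.* Before a step, $|f_e-\bar f_e|\le\eta/\bar\ell_e$ for all $e$. Hence every point $f'$ of the segment from $f$ to $f+\Delta$ satisfies
$$|f'_e-\bar f_e|\le2\eta/\bar\ell_e\le2\eta\bar f_e.$$
In particular $f'>0$, $|r_k(f')-\bar r_k|\le5\eta$, and $|\omega_k(f')-\bar\omega_k|\le10\eta\bar\omega_k/\tau$.

It follows that the last term of $g_e$ differs from its stored value by at most $15\eta\bar\ell_e/\tau^2$. The other terms together differ by at most $5\eta\bar\ell_e$. Thus $|g_e(f')-\bar g_e|\le\kappa\bar\ell_e/50$, and integration along the segment gives
$$\Phi(f+\Delta)-\Phi(f)\le\bar g^T\Delta+\frac\kappa{50}\|\Delta\|_{\bar\ell}\le-\frac{\kappa\eta}2.$$

Consequently, (5) holds at every iterate of nonnegative cost, and the stored numbers are polynomially bounded. There are at most $2\Phi_0/(\kappa\eta)+1=M^{1+o(1)}\delta^{-2}$ steps. Proposition 4 now gives the running time.

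*Stopping with negative cost.* The stored values come from iterates satisfying (5). The final circulation therefore has $r_k\le\delta/2+5\eta\le\delta$ for all $k$, which is outcome (ii).

*Stopping with a declaration.* For each constraint $k=(e,e',\rho)$, define the multiplier
$$\mu_k=\frac{\bar\omega_k-1}{\tau\bar f_e}\exp(\bar r_k/2)\ge0,\qquad\text{so that}\qquad \rho\mu_k=\frac{\bar\omega_k-1}{\tau\bar f_{e'}}\exp(-\bar r_k/2).$$
Form $\hat c$ from $c$ by adding $1/U$ on every edge and then, for each $k$, adding $\mu_k$ on $e$ and subtracting $\rho\mu_k$ on $e'$. We claim that
$$\hat c_e-\bar g_e\ge\bar\ell_e/3\qquad\text{for every edge } e. \tag{6}$$

If $\bar\omega_e=1$, the left side equals $\bar\ell_e$. Otherwise, $e$ belongs to a constraint with $0<\bar r_k\le1$. Both $\exp(\bar r_k/2)-1$ and $1-\exp(-\bar r_k/2)$ are then at least $\bar r_k/3=(\tau/3)\ln\bar\omega_e$. So, for either edge of the constraint,
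$$\hat c_e-\bar g_e\ge\frac1{U\bar f_e^{\,2}}+\frac1{\bar f_e}\Big(1+\frac{(\bar\omega_e-1)\ln\bar\omega_e}{3}\Big).$$
The expression in parentheses is at least $\bar\omega_e/3$. This is immediate when $\bar\omega_e\le3$, and follows from $\ln\bar\omega_e\ge1$ otherwise. Hence (6) holds.

Let $f^*$ be any feasible circulation. Using feasibility, then (6), and then the declaration,
$$c^Tf^*+\frac{\|f^*\|_1}{U}\ \ge\ \hat c^Tf^*\ \ge\ \bar g^Tf^*+\frac13\|f^*\|_{\bar\ell}\ \ge\ 0.$$
This is outcome (i). ■

The last two inequalities hold for every circulation, feasible or not. The multipliers are therefore a certificate for outcome (i): one only has to check that the deterministic costs $\hat c$ admit no negative cycle.

### 3.2 Networks with listed node-states

We can now prove the main result. The assumptions on the data made in Section 1 remain in force.

**Theorem 1.** *In $m^{1+o(1)}\delta^{-2}$ operations, a deterministic algorithm either*

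*(a) proves that $\alpha\ge-\varepsilon$, or*

*(b) finds node-state distributions $\hat p$ with $|\hat p^\theta-p^\theta|\le\delta p^\theta$ for all $\theta$, together with a randomized policy that has a recurrent class of negative average cost under $\hat p$.*

*Proof.* Make the deletions of Section 2. Build a graph with vertices $i^-$, $i^+$ and $(i,\theta)$, and with the following edges:

- an edge from $i^-$ to $i^+$ of cost zero, which carries $u_i$;
- an edge from $i^+$ to each $(i,\theta)$, of cost zero;
- an edge from $(i,\theta)$ to $j^-$ of cost $c^\theta_{ij}$ for each arc $(i,j)$, which carries $x^\theta_{ij}$.

Its circulations are the nonnegative solutions of (2). Each equation (3) relates the flows on two edges, and so amounts to two ratio constraints. There are $M=O(m)$ edges and constraints in all.

The circulation $x^\theta_{ij}=p^\theta f^0_{ij}$ is feasible. By (1), it can be scaled to have entries in $[1/U,1]$ for a polynomially bounded $U\ge M/\varepsilon$. Apply Proposition 5 with tolerance $\delta/2$.

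No edge carries more than $\sum_iu_i$. Outcome (i) and Proposition 1 therefore give $\alpha\ge-M/U\ge-\varepsilon$.

In outcome (ii), set $\hat p^\theta=\sum_jx^\theta_{ij}/u_i$, and leave the probabilities at deleted nodes unchanged. These numbers sum to one at each node, and $\hat p^\theta/p^\theta$ lies between $\exp(-\delta/2)\ge1-\delta$ and $\exp(\delta/2)\le1+\delta$. The policy and the class are obtained as described after Proposition 1. ■

Thus every instance with $\alpha<-\varepsilon$ receives answer (b), and every instance that stays bounded under all such changes of the probabilities receives answer (a). If each node has a single node-state, then $\hat p=p$. A small enough $\varepsilon$ then gives exact negative cycle detection for polynomially bounded integer costs. Appendix A illustrates the theorem on Provan's network.

The perturbation can also be moved entirely to the costs. A negative class is then found for the given probabilities.

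**Corollary 1.** *In $m^{1+o(1)}\delta^{-2}$ operations, one can either find a randomized policy with a recurrent class of negative average cost in the given instance, or prove that the instance is bounded after a surcharge of $3\delta s_i+\varepsilon$ on every arc leaving each node $i$.*

*In particular, let $s=\max_is_i$, and suppose that $|\alpha|\ge\zeta$ for a given inverse polynomial $\zeta\in(0,1)$. Then unboundedness is decided exactly in $m^{1+o(1)}(1+s/\zeta)^2$ operations.*

*Proof.* Apply Theorem 1 to the costs $c^\theta_{ij}+3\delta s_i$, rescaled by a constant. Answer (a) is the second alternative. In answer (b), the circulation found has $c(x)+3\delta\sum_is_iu_i<0$, and Proposition 2 turns it into a solution of (2) and (3) with negative cost.

For the last statement, take $\varepsilon=\zeta/4$ and $\delta=\zeta/(12(s+\zeta))$. The second alternative then gives $\alpha\ge-\zeta/2$, and hence $\alpha>0$. ■

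The procedure of [4] also returns a routing policy when the instance is bounded. Ours does so for a given origin, up to the same surcharge.

**Corollary 2.** *Fix an origin $o\ne t$. In $m^{1+o(1)}\delta^{-2}$ operations, one can either prove that the instance is unbounded, or find a randomized policy that reaches $t$ from $o$ with probability one and has the following property. Its expected cost is at most the expected cost, including the surcharges of Corollary 1, of any policy that reaches $t$ from $o$ with probability one.*

*Proof.* Replace the loop at $t$ by an arc $(t,o)$ of cost $-z$, where $-3n\le z\le9n$. The proof of Corollary 1 makes no use of a destination, so after rescaling it applies to this network. Run it with $\varepsilon/3$ in place of $\varepsilon$.

Let $V$ be the infimum of the expected costs of reaching $t$ from $o$ under the surcharges $3\delta s_i+\varepsilon/3$. There are three possible results.

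1. A negative class that avoids $t$. The original instance is then unbounded, and we stop.
2. A negative class that contains $t$. Its policy reaches $t$ from $o$ at expected cost less than $z$.
3. A proof of boundedness. In this case $V\ge z-\varepsilon/3$.

A fixed simple path shows that $V\le8n$, so result 3 cannot occur at $z=9n$. If result 2 occurs at $z=-3n$, the instance is unbounded by Proposition 3.

Otherwise, $O(\log(n/\varepsilon))$ bisections produce either result 1, or values $z_1<z_2\le z_1+\varepsilon/3$ with result 3 at $z_1$ and result 2 at $z_2$. The policy found at $z_2$ costs less than $V+2\varepsilon/3$. Every trip uses at least one arc, so this is at most the cost of any competing policy under the full surcharges. ■

### 3.3 Networks with independent arcs

Suppose now that the arc costs $\tilde c_{ij}$ are independent and are given by their marginal distributions, with $r$ values in total. The number of node-states can then be exponential in $r$.

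Define the *$\delta$-tilted instance* to have independent arcs in which each tail probability $\Pr[\tilde c_{ij}>z]$ is replaced by its $(1+\delta)$th power. This keeps the supports, shifts probability toward lower costs, and changes each distribution function by at most $\delta$.

The proof below describes the traveler's choices by inequalities of the type introduced by Border [2]. It represents them by a small network through a piecewise linear approximation, a device used for submodular functions by Veldt, Benson and Kleinberg [18].

**Theorem 2.** *Suppose that $\delta$, $\varepsilon$ and the marginal probabilities are at least inverse polynomial in $r$. In $r^{1+o(1)}\delta^{-5/2}$ operations, a deterministic algorithm either proves that $\alpha\ge-\varepsilon$, or proves that the $\delta$-tilted instance is unbounded.*

*Proof.* Make the deletions of Section 2. For every arc $(i,j)$ and every value $z$ of its cost, create an *offer* $q$ at node $i$. It has head $j(q)=j$, cost $c_q=z$, and intensity
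$$h_q=\ln\frac{\Pr[\tilde c_{ij}\ge z]}{\Pr[\tilde c_{ij}>z]}\ \ge\ \Pr[\tilde c_{ij}=z].$$
The largest value of each arc has infinite intensity.

Let each offer be open independently with probability $1-e^{-h_q}$. The cheapest open offer of an arc then has the distribution of that arc's cost. A set $S$ contains no open offer with probability $e^{-h(S)}$, where $h(S)=\sum_{q\in S}h_q$. Tilting multiplies every intensity by $1+\delta$.

*An approximation of the exponential.* Put $T=\ln(4/\varepsilon)$ and $\gamma=\delta/(12T)$. Let $Q$ be the maximum of zero and the tangents to $e^{-y}$ at those points $y_k=\gamma k^2/9$, $k=0,1,\dots$, that are at most $T$. Then
$$Q(y)\le e^{-y}\quad(y\ge0),\qquad Q(y)\ge e^{-(1+\gamma)y}\quad(0\le y\le T). \tag{7}$$
The first inequality is convexity. For the second, let $y_k\le y<y_{k+1}$ and $d=y-y_k$. The spacing of the points gives $d^2\le\gamma y\le1/12$, so $Q(y)\ge e^{-y_k}(1-d)\ge e^{-y-d^2}$.

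The function $Q$ is convex, piecewise linear and eventually zero, and $Q(0)=1$. Hence
$$Q(y)=\sum_{k=1}^Kw_k\max\{0,1-y/\beta_k\},\qquad \sum_kw_k=1.$$
Here the $\beta_k$ are its $K=O(\sqrt{T/\gamma})$ breakpoints, and $w_k$ is $\beta_k$ times the jump in slope at $\beta_k$. The breakpoints lie between $\Omega(\gamma)$ and $T+1$, and the jumps are $\Omega(\gamma e^{-T})$. Each $w_k$ is therefore at least inverse polynomial.

*The network.* Use the graph of Theorem 1 with vertices $(i,k)$, $1\le k\le K$, in place of the node-states. Let $z_{ik}$ be the flow into $(i,k)$. For each offer $q$ at $i$, an edge of cost $c_q+\varepsilon/2$ leads from $(i,k)$ to $j(q)^-$ and carries flow $x_{kq}$. Impose
$$z_{ik}=w_ku_i,\qquad x_{kq}\le\frac{h_q}{\beta_k}z_{ik}. \tag{8}$$
The second constraint is omitted when $h_q\ge\beta_k$, since it then holds automatically. There are $O(rK)$ edges and ratio constraints.

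To obtain an initial circulation, send $w_kf^0_{ij}$ from $(i,k)$ along the most expensive offer of each arc $(i,j)$. Then move a sufficiently small inverse polynomial amount from that offer to each other offer of the arc. The result is positive and satisfies (8).

After rescaling, apply Proposition 5 with tolerance $\gamma$. Choose a polynomially bounded $U$ so large that, in outcome (i), every feasible circulation costs at least $-(\varepsilon/2)\sum_iu_i$. This takes $(rK)^{1+o(1)}\gamma^{-2}=r^{1+o(1)}\delta^{-5/2}$ operations.

*Outcome (i).* Take any recurrent class of the given instance, with occupancy distribution $u$. Let $x_q$ be the frequency with which offer $q$ is used. Only open offers are used, so every set $S$ of offers at $i$ satisfies
$$x(S)\le u_i(1-e^{-h(S)})\le u_i\big(1-Q(h(S))\big)=\sum_kw_ku_i\min\{1,h(S)/\beta_k\}.$$
These are the cut conditions for shipping supplies $w_ku_i$ to demands $x_q$ with capacities $(h_q/\beta_k)w_ku_i$. Supplies and demands both total $u_i$. By the max-flow min-cut theorem, there are $x_{kq}$ satisfying (8) with $\sum_kx_{kq}=x_q$.

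The class thus gives a feasible circulation, whose cost is the average cost of the class plus $\varepsilon/2$. Hence $\alpha\ge-\varepsilon$.

*Outcome (ii).* Let $x_q=\sum_kx_{kq}$ in the circulation found. Fix a set $S$ of offers at $i$, and put $y=e^\gamma h(S)$ and $R=Q(y)$. By $\gamma$-feasibility,
$$x(S)\le\sum_kz_{ik}\min\{1,y/\beta_k\},\qquad e^{-\gamma}\le\frac{z_{ik}}{w_ku_i}\le e^\gamma.$$
Since $\sum_kz_{ik}=u_i$, we obtain
$$1-\frac{x(S)}{u_i}\ \ge\ \max\{e^{-\gamma}R,\ 1-e^\gamma(1-R)\}\ \ge\ R^{1+4\gamma}.$$
For the last inequality, if $R\le1/2$ then $R^{4\gamma}\le e^{-\gamma}$. If $R\ge1/2$, concavity gives $R(1-R^{4\gamma})\ge2\gamma(1-R)\ge(e^\gamma-1)(1-R)$.

Now $(1+\gamma)(1+4\gamma)e^\gamma\le1+\delta$. When $y\le T$, (7) therefore gives $R^{1+4\gamma}\ge e^{-(1+\delta)h(S)}$. When $y>T$, we have $e^{-(1+\delta)h(S)}\le e^{-T}=\varepsilon/4$. In both cases,
$$1-\frac{x(S)}{u_i}\ge e^{-(1+\delta)h(S)}-\frac\varepsilon4. \tag{9}$$

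Suppose that the tilted instance were bounded. By Proposition 1, there would be labels with $L_i\le\hat F_i(L)$ for all $i$, where $\hat F$ is the operator $F$ of the tilted instance. At node $i$, let $b$ be the least value of $c_q+L_{j(q)}$, and let $S_z=\{q:c_q+L_{j(q)}\le z\}$. The set $S_{b+2}$ contains an offer of infinite intensity, so
$$\hat F_i(L)=b+\int_b^{b+2}e^{-(1+\delta)h(S_z)}\,dz.$$
Using (9),
$$\frac1{u_i}\sum_{q\text{ at }i}x_q(c_q+L_{j(q)})=b+\int_b^\infty\Big(1-\frac{x(S_z)}{u_i}\Big)dz\ \ge\ \hat F_i(L)-\frac\varepsilon2\ \ge\ L_i-\frac\varepsilon2.$$
Multiply by $u_i$ and sum over $i$. The labels cancel by flow conservation, leaving $\sum_qx_q(c_q+\varepsilon/2)\ge0$. This contradicts the negative cost of the circulation, so the tilted instance is unbounded. ■

## 4 Conclusion

For polynomially bounded data, the criterion of Boyles and Rambha can be tested in almost-linear time, up to an inverse polynomial change in the costs and any fixed relative change in the probabilities. The test is exact when the least average cost is separated from zero as in Corollary 1. A similar test holds for independent arcs, in time almost linear in the size of their marginal distributions.

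The results do not give an almost-linear exact test for instances arbitrarily close to the boundary $\alpha=0$. There $\delta$ must be very small, and linear programming is faster. They also inherit the large subpolynomial factors of [7], so we make no claim about practical running times.

It would be interesting to reduce the factor $\delta^{-2}$. Proposition 5 allows arbitrary pairs of edges, and the exact version of that problem is as hard as linear programming [13]. A logarithmic dependence on $1/\delta$ would therefore probably need to use the fact that, in the OSP problem, both edges of every constraint belong to the same node.

## Appendix A An example

Consider Provan's network [16], as presented in [4], with unscaled costs. Arc $(1,2)$ costs $3$, arcs $(3,1)$ and $(4,1)$ cost $2$, and arc $(2,5)$ leads to the destination. Arcs $(2,3)$ and $(2,4)$ independently cost $0$ or $d<0$, each with probability $1/2$.

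Let $p_0$ be the probability that both random arcs cost $0$, so that $p_0=1/4$ in the given instance. The best cycling policy pays $5+d(1-p_0)$ every three stages.

For $d=-7$, this gives $\alpha=-1/12$. Both theorems then report unboundedness for every $\delta$, provided that $\varepsilon<1/12$ in these units.

For $d=-6$, cycling is profitable only if $p_0<1/6$. The perturbations in Theorem 1 keep $p_0\ge(1-\delta)/4$, so the algorithm gives answer (a) whenever $\delta\le1/3$. The tilted instance has $p_0=4^{-(1+\delta)}$, so Theorem 2 gives the same answer whenever $\delta\le\log_46-1\approx0.29$.
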